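\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rlin}{R_{\mathrm{lin}}}
\newcommand{\Rsc}{R_{\mathrm{sc}}}
\newcommand{\Rsp}{R_{\mathrm{sp}}}
\newcommand{\Ral}{R_{\mathrm{al}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\KL}{KL}
\allowdisplaybreaks

\title{Minimax rates for fusing randomized dose-response trials\\ under an unknown covariate shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for estimating a causal dose-response function under data fusion typically assume that the nuisance functions have been estimated quickly. We find the minimax integrated squared error without that assumption. The data are a covariate sample from the target population, an external randomized trial, and possibly a smaller randomized trial in the target population. Outcomes are bounded, the dose-response function is Sobolev smooth, and the outcome regression and target density are H\"older smooth in the covariates. The dose assignment densities and the external covariate density are known and bounded above and below. The last of these may be unknown under either of two further smoothness conditions. Our upper and lower bounds match up to constants in all three sample sizes, and the rate has up to seven regimes. It can have an intermediate plateau: additional target data first help, then bring no gain in rate over a polynomially long range, and then help again. We also find the best rate for estimators that are linear in the outcomes, which can be polynomially slower. The optimal estimator first learns a low-dimensional family of curves from pairs of external participants with similar covariates.
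\end{abstract}

\section{Introduction}

The causal dose-response function (CDRF) gives the mean outcome that a target population would have at each level of a continuous exposure. Nonparametric estimators for a single population include those of \citet{kennedy17}, \citet{bonvini} and \citet{kim}. The largest available trial, however, is often run in a different population. Data fusion \citep{li} combines the outcomes of that trial with whatever has been observed in the target.

\citet{lim} developed an orthogonal learning method for this problem. It attains the usual regression rate up to logarithms, provided the outcome regression and a density ratio are estimated at roughly the rate $n^{-1/4}$. Under a uniform version of that assumption, they show that fusion improves worst-case performance once the fused sample exceeds the perfectly aligned sample by a polylogarithmic factor. Their lower bound concerns only estimators that do not fuse. \citet{cheng} study a labelled source and an unlabelled target of comparable sizes, and their bound contains a product of nuisance errors. These results do not say how well a fusion estimator can do when the nuisances are hard to learn, or how much each kind of data is then worth.

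For related parameters, such questions are answered by second-order $U$-statistics. This is so for quadratic functionals of a density \citep{bickel,birge} and, under conditions on the covariate density, for average treatment effects \citep{robins08,robins09}; see \citet{zeng} for transported effects. \citet{kennedy24} obtained the pointwise rate for conditional treatment effects in this way, and \citet{liu} showed that it persists under integrated loss.

We show that the corresponding rate is not optimal for a fused CDRF. In a randomized trial, the unknown part of the density ratio does not depend on the dose. The correction for covariate shift is therefore a weighted average of the covariate-specific curves, and their leading principal components can be learned without any target data. Estimating a covariance from cross-products of independent noisy measurements is an established device \citep{yao,kong}. We apply it at every spatial scale. Our first contribution is the following.
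\begin{enumerate}
\item We determine the minimax risk up to constants as a function of three sample sizes (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The model has bounded outcomes, known trial designs, a Sobolev CDRF, and nuisances of any positive H\"older smoothness in the covariates.
\end{enumerate}
In the same model, we then ask how far the guarantees of \citet{lim} can be extended.
\begin{enumerate}[resume]
\item We find the minimax risk among estimators that are linear in the outcomes (Theorem~\ref{thm:linear}).
\item We find how large an external trial must be to improve on a target trial (Corollary~\ref{cor:gain}), and the exact smoothness needed for the regression rate when a trial is fused with a covariate sample of the same size (Corollary~\ref{cor:oracle}).
\end{enumerate}
Finally, we relax one design assumption.
\begin{enumerate}[resume]
\item We give two smoothness conditions under which the external covariate density need not be known (Theorem~\ref{thm:unknown}).
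\end{enumerate}

\section{Data Fusion Framework and Estimation Algorithm}

\subsection{Statistical Setting and Parameters of Interest}

Let $X\in[0,1]^r$ be the covariates, $A\in[0,1]^d$ the dose, and $Y\in[-1,1]$ the outcome. Write $q$ for the target density of $X$ and $m(x,a)=\E[Y\mid X=x,A=a]$. The CDRF is identified as
\[
\theta(a)=\int m(x,a)\,q(x)\,dx .
\]
Fix $B\ge2$ and $\beta,\gamma,t>0$. Let $\mathcal C^\beta$ be the H\"older ball of order $\beta$ and radius $B$ on $[0,1]^r$, so that $\mathcal C^1$ is a Lipschitz ball.

\begin{condition}[Data Fusion Conditions]\label{c:fusion}
Three independent i.i.d.\ samples are observed.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item (Covariate sample) $n_X\ge1$ draws of $X\sim q$.
\item (External trial) $n_Y\ge3$ draws of $(X,A,Y)$ with $X\sim p$ and $A\mid X\sim\pi(\cdot\mid X)$.
\item (Target trial) $n_{XY}$ draws of $(X,A,Y)$ with $X\sim q$ and $A\mid X\sim\pi_0(\cdot\mid X)$, where $0\le n_{XY}\le n_X\wedge n_Y$.
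\end{enumerate}
The two trials share the law of $Y$ given $(X,A)$. The densities $p,\pi,\pi_0$ are known and take values in $[1/B,B]$.
\end{condition}

\begin{condition}[Smoothness]\label{c:smooth}
The density $q$ belongs to $\mathcal C^\gamma$ and takes values in $[1/B,B]$. For every $a$, $m(\cdot,a)\in\mathcal C^\beta$. The Sobolev norm of the CDRF satisfies $\|\theta\|_{H^t([0,1]^d)}\le B$.
\end{condition}

In the notation of \citet{lim}, sample (a) is in $\mathcal S_X$, sample (b) is in $\mathcal S_Y$, and sample (c) is in both. As in their model, smoothness in the dose is required of $\theta$ only. For the Laplace kernel on $[0,1]$ and the uniform reference measure, their source condition with parameter $\alpha$ is a Sobolev condition with $t=1-2\alpha$ \citep[see][]{steinwart}.

Let $\mathfrak M=\inf_{\widehat\theta}\sup\E\|\widehat\theta-\theta\|_2^2$. The supremum is over all laws satisfying both conditions, and $\|\cdot\|_2$ is the Lebesgue $L^2$ norm. Constants in $\lesssim$ and $\asymp$ depend only on $(r,d,\beta,\gamma,t,B)$. Put
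\[
b=\frac\beta r,\qquad g=\frac\gamma r,\qquad s=b+g,\qquad \nu=\frac{2t}d,\qquad \rho=\frac{\nu}{1+\nu},\qquad N=n_Xn_Y .
\]
The ordinary regression rate with $n$ observations is $n^{-\rho}$. Four further rates appear:
\begin{align*}
\Rlin&=N^{-1/\left(1+\frac1\nu+\frac1{2s}\right)}, &
\Rsp&=n_Y^{-2/\left(\frac1\nu+\frac{1+4b}{2s}\right)},\\
\Rsc&=N^{-2s/(1+2s)}, &
\Ral&=N^{-s}\,n_{XY}^{\,s-1/2}.
\end{align*}
When $n_{XY}=0$, both $\Ral$ and $n_{XY}^{-\rho}$ are read as $\infty$. We will show that $\mathfrak M\asymp R$, where
\begin{equation}\label{eq:R}
R=n_Y^{-\rho}\ \vee\ n_X^{-1}\ \vee\ \min\Bigl\{n_{XY}^{-\rho},\ \ \Rlin,\ \ \Rsp\vee(\Rsc\wedge\Ral)\Bigr\}.
\end{equation}

\subsection{Derivation of a Multiscale Representation}\label{sec:rep}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

Set $J=R^{-1/\nu}$. Let the vector $e(a)$ list an orthonormal basis of the piecewise polynomials of degree less than $\lceil t\rceil$ on a regular grid of $\lceil J^{1/d}\rceil^d$ cubes. Let $\vartheta=\int e\,\theta$. By polynomial approximation in Sobolev spaces \citep{dupont},
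\begin{equation}\label{eq:sieve}
\dim e\le\sup_a|e(a)|^2\lesssim J,\qquad \|\theta-\vartheta^\top e\|_2^2\lesssim J^{-\nu}=R .
\end{equation}

For $l\ge0$, let $\Pi_l$ be the orthogonal projection onto piecewise polynomials in $x$ of degree less than $\lceil\beta\vee\gamma\rceil$ on the $K_l=2^{lr}$ dyadic cubes. Put $\Pi_{-1}=0$. Let $\phi_l(x)$ list an orthonormal basis of the range of $\Pi_l-\Pi_{l-1}$, built separately on each parent cube. It has $O(K_l)$ entries. At each $x$, only $O(1)$ of them are nonzero, and these are $O(K_l^{1/2})$. Parseval's identity gives
\begin{equation}\label{eq:rep}
\vartheta=\sum_{l\ge0}M_lq_l,\qquad
M_l=\iint m(x,a)\,e(a)\phi_l(x)^\top dx\,da,\qquad q_l=\int\phi_l\,q .
\end{equation}
The covariate sample estimates $q_l$. The external trial estimates $M_l=\E[Z\phi_l(X)^\top]$, where
\[
Z=\frac{Y e(A)}{p(X)\,\pi(A\mid X)} .
\]

At fine scales, multiplying the two estimates costs a variance of order $K_l/N$ in each of about $J$ directions. But $M_lM_l^\top$ has trace $O(K_l^{-2b})$, so only $O(K_l^{-2b}/\lambda)$ of its eigenvalues exceed a threshold $\lambda$. Discarding the other directions costs a squared bias of at most $\lambda|q_l|^2$. The algorithm balances these two errors.

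\subsection{Estimation Algorithm}

In Algorithm~\ref{alg}, $C_*$ is a sufficiently large constant. Appendix~\ref{app:prelim} shows that Step~3 is reached only when $s<1/2$, and that Step~4 uses the target trial only when it is nonempty.

\begin{algorithm}[ht]
\caption{Estimation of the CDRF by multiscale spectral projection}\label{alg}
\begin{enumerate}[leftmargin=1.6em,itemsep=2pt]
\item \textbf{Moment estimation.} Let $L$ be the largest $l$ with $K_l\le R^{-1/(2s)}$. Split the external trial into three folds of size $\lfloor n_Y/3\rfloor$. Let $\widehat M_l^{(f)}$ be the mean of $Z\phi_l(X)^\top$ in fold $f$. Let $\widehat q_l$ be the mean of $\phi_l(X)$ in the covariate sample, and $\widetilde\vartheta$ the mean of $Ye(A)/\pi_0(A\mid X)$ in the target trial.
\item \textbf{Linear cases.} If $R\ge n_{XY}^{-\rho}$, set $\widehat\vartheta=\widetilde\vartheta$. Otherwise, if $R\ge\Rlin$, set $\widehat\vartheta=\sum_{l\le L}\widehat M_l^{(3)}\widehat q_l$. In either case go to Step~5.
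\item \textbf{Subspace estimation.} Put $K^\circ=(NR^2)^{1/(1-2s)}$, $\epsilon=s\wedge(\frac12-s)$, and
\[
\eta_l=\frac{\sqrt{J(J+K_l)}}{n_Y},\qquad
a_l=\Bigl(\frac{K_l}{K^\circ}\wedge\frac{K^\circ}{K_l}\Bigr)^{\epsilon},\qquad
\lambda_l=C_*\eta_l+Ra_lK_l^{2g}.
\]
Divide $\{0,\dots,L\}$ into $\mathcal L_1=\{l:K_l\le n_X\}$, $\mathcal L_2=\{l:n_X<K_l\le K^\circ\}$, and the remainder $\mathcal L_3$. For $l\in\mathcal L_1$ set $\widehat P_l=I$. For other $l$, let $\widehat\Sigma_l$ be the symmetric part of $\widehat M_l^{(1)}\widehat M_l^{(2)\top}$, and let $\widehat P_l$ project onto its eigenvectors with eigenvalue above $\lambda_l$.
\item \textbf{Target estimation.} Let $\widehat P_*$ project onto the sum of the ranges of $\widehat P_l$, $l\in\mathcal L_3$. Set
\[
\widehat\vartheta=\widehat P_*\widetilde\vartheta+(I-\widehat P_*)\sum_{l\in\mathcal L_1\cup\mathcal L_2}\widehat P_l\widehat M_l^{(3)}\widehat q_l .
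\]
\item \textbf{Output.} Return $\widehat\theta=\widehat\vartheta^\top e$, truncated to $[-1,1]$.
\end{enumerate}
\end{algorithm}

\section{Minimax Risk and Worst-Case Gains from Data Fusion}

\subsection{Overview}

Each term in \eqref{eq:R} has its own origin. The terms $n_Y^{-\rho}$ and $n_X^{-1}$ would remain if $q$, respectively $m$, were known. The minimum chooses among three strategies. The target trial alone gives $n_{XY}^{-\rho}$, and the unprojected product gives $\Rlin$. The third strategy learns the subspaces, at cost $\Rsp$, and then the coordinates within them. The coordinates cost $\Rsc$, the rate for a scalar bilinear functional, or $\Ral$ if the target trial handles the finest scales. All proofs are in the appendix.

\subsection{Upper and Lower Bounds}

The first result says that the estimated subspaces are as useful as the true ones.

\begin{lemma}[Accuracy of the Subspaces]\label{lem:spec}
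Assume Conditions~\ref{c:fusion} and~\ref{c:smooth}, and suppose that Algorithm~\ref{alg} reaches Step~3. With probability at least $1-R$, for all $l\in\mathcal L_2\cup\mathcal L_3$,
\[
\|(I-\widehat P_l)M_l\|^2\le2\lambda_l,\qquad \rank\widehat P_l\le2\|M_l\|_F^2/\lambda_l .
\]
\end{lemma}

The noise level $\eta_l$ is the one found by \citet{cai} for estimating the singular vectors on one side of a matrix observed in i.i.d.\ noise.

\begin{theorem}[Risk Bound for Algorithm~\ref{alg}]\label{thm:upper}
Under Conditions~\ref{c:fusion} and~\ref{c:smooth}, the output of Algorithm~\ref{alg} satisfies $\E\|\widehat\theta-\theta\|_2^2\lesssim R$.
\end{theorem}

The proof uses the Sobolev assumption only through \eqref{eq:sieve}. It therefore also applies under the kernel and source conditions of \citet[Conditions 4 and 5]{lim} with uniform reference measure. There $e$ lists the first $\lceil J\rceil$ eigenfunctions and $\rho$ is their rate exponent.

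\begin{theorem}[Minimax Lower Bound with Data Fusion]\label{thm:lower}
Under Conditions~\ref{c:fusion} and~\ref{c:smooth}, $\mathfrak M\gtrsim R$ for every choice of the known densities $p,\pi,\pi_0$. Hence $\mathfrak M\asymp R$.
\end{theorem}

The proof applies Fano's inequality to two families of mixtures. In the first, all covariate-specific curves are multiples of one unknown curve. In the second, the curves are independent random sign patterns. The sign of the covariate shift in each cell is then a majority vote of that cell's pattern against a hidden reference pattern, and the external trial alone carries no information about the reference.

\subsection{Efficiency Gain and Its Limits}

Call an estimator \emph{linear} if $\widehat\theta=\varphi_0+\sum_iY_i\varphi_i$. The functions $\varphi_i\in L^2$ may depend in any way on all covariates, doses and source labels, and on independent randomness. This class contains every linear smoother with outcome-free weights. It contains Algorithm~2 of \citet{lim} when the penalty is fixed and $m$ is fitted by a linear smoother. It also contains the second-order estimator in Step~2 above.

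\begin{theorem}[Minimax Risk of Linear Estimators]\label{thm:linear}
Under Conditions~\ref{c:fusion} and~\ref{c:smooth}, the minimax risk among linear estimators is of order
\[
n_Y^{-\rho}\vee n_X^{-1}\vee\bigl(n_{XY}^{-\rho}\wedge\Rlin\bigr).
\]
\end{theorem}

The target trial alone has minimax risk of order $n_{XY}^{-\rho}$. The next result says when an external trial improves on this. It takes $n_X=n_{XY}$, which is equivalent up to constants to having no separate covariate sample, since the target trial can be split in two.

\begin{corollary}[Required Size of an External Trial]\label{cor:gain}
Assume Conditions~\ref{c:fusion} and~\ref{c:smooth}, and let $n_X=n_{XY}\to\infty$. Then $\mathfrak M=o(n_{XY}^{-\rho})$ if and only if $n_Y/n_{XY}^{\,y}\to\infty$, where
\[
y=1\vee\min\left\{\frac{\rho}{2s},\ \Bigl(\frac{1-\rho}2+\frac{\rho(1+4b)}{4s}\Bigr)\vee\frac{2\rho-1}{2s}\right\}.
\]
For linear estimators the same statement holds with $y=1\vee\rho/(2s)$.
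\end{corollary}

When $2s\ge\rho$, any diverging ratio $n_Y/n_{XY}$ is enough. When $y>1$, a polynomially larger external trial can fail to improve the worst-case rate, whatever estimator is used.

\begin{corollary}[Smoothness Needed for the Regression Rate]\label{cor:oracle}
Assume Conditions~\ref{c:fusion} and~\ref{c:smooth}, with $n_X=n_Y=n$ and $n_{XY}=0$. Then $\mathfrak M\asymp n^{-\rho}$ if and only if either $2s\ge\rho$, or both
\[
s\ge\frac{\rho}{4-2\rho}\qquad\text{and}\qquad 4g+\frac{2s}\nu\ge1 .
\]
Linear estimators attain this rate if and only if $2s\ge\rho$.
\end{corollary}

By comparison, estimating a function in $\mathcal C^\beta$ and a density in $\mathcal C^\gamma$ at the rate $n^{-1/4}$ requires $b,g\ge1/2$, and hence $s\ge1$.

\begin{theorem}[Unknown External Covariate Density]\label{thm:unknown}
Assume Conditions~\ref{c:fusion} and~\ref{c:smooth}, except that $p$ is unknown and the supremum in $\mathfrak M$ also ranges over the stated class for $p$.
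\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item If $p\in\mathcal C^{\gamma'}$ for some $\gamma'>tr/d$, then $\mathfrak M\asymp R$, with constants depending also on $\gamma'$.
\item If $\beta,\gamma\le1$ and $p\in\mathcal C^\gamma$, then $R\lesssim\mathfrak M\lesssim R+(\log n_Y/n_Y)^{2s}$. In particular, $\mathfrak M\asymp R$ when $2s>\rho$.
\end{enumerate}
\end{theorem}

\section{Numerical Illustration}

We evaluate \eqref{eq:R} in two examples; no simulation is involved. First take eight covariates, one dose, and $\beta=\gamma=t=1$. Then $\rho=2/3$ and
\[
\Rlin=N^{-2/7},\qquad \Rsp=n_Y^{-4/7},\qquad \Rsc=N^{-1/3},\qquad \Ral=(Nn_{XY})^{-1/4}.
\]
Table~\ref{tab} shows that each of the seven terms in \eqref{eq:R} determines the rate somewhere.

\begin{table}[ht]\centering
\caption{Exponent $z$ in $\mathfrak M\asymp n_Y^{-z}$ for $r=8$, $d=1$ and $\beta=\gamma=t=1$.}\label{tab}
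\smallskip
\begin{tabular}{lll@{\qquad}lll}
\toprule
\multicolumn{3}{l}{Covariates only: $n_X=n_Y^x$, $n_{XY}=0$} & \multicolumn{3}{l}{Target trial: $n_X=n_{XY}=n_Y^x$}\\
Range of $x$ & $z$ & Term & Range of $x$ & $z$ & Term\\
\midrule
$[0,1/2]$ & $x$ & $n_X^{-1}$ & $[0,1/2]$ & $x$ & $n_X^{-1}$\\
$[1/2,5/7]$ & $(1+x)/3$ & $\Rsc$ & $[1/2,9/14]$ & $(1+2x)/4$ & $\Ral$\\
$[5/7,1]$ & $4/7$ & $\Rsp$ & $[9/14,6/7]$ & $4/7$ & $\Rsp$\\
$[1,4/3]$ & $2(1+x)/7$ & $\Rlin$ & $[6/7,1]$ & $2x/3$ & $n_{XY}^{-\rho}$\\
$[4/3,\infty)$ & $2/3$ & $n_Y^{-\rho}$ & & &\\
\bottomrule
\end{tabular}
\end{table}

Both halves of the table contain a plateau. A covariate sample of size $n_Y^{5/7}$ gives the same rate as one of size $n_Y$, yet a still larger sample improves the rate again. Even perfectly aligned data bring no gain in rate between the sizes $n_Y^{9/14}$ and $n_Y^{6/7}$.

With $n_X=n_{XY}$, fusion improves on the target trial exactly when $n_Y\gg n_{XY}^{7/6}$, whereas linear estimators need $n_Y\gg n_{XY}^{4/3}$. The threshold $n_{XY}^{7/6}$ is the same for every $n_X$ between $n_{XY}$ and $n_Y$, because $\Rlin\ge\Rsp$ throughout that range. So the polylogarithmic margin in Theorem~4 of \citet{lim} does not survive the removal of its nuisance rate assumption.

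The plateau does not require $p$ to be known. Take $r=4$, $d=1$, $\beta=1$, $\gamma=1/5$, $t=1/2$ and $n_{XY}=0$. Then $2s=3/5>\rho=1/2$, and Theorem~\ref{thm:unknown}(b) applies. The risk is of order $n_Y^{-6/13}$ whenever $n_Y^{6/13}\le n_X\le n_Y^{9/13}$, and it reaches $n_Y^{-1/2}$ at $n_X=n_Y^{5/6}$.

\section{Discussion}

An external trial supplies both noisy coefficients of the CDRF and information about the shapes that the covariate shift correction can take. Linear estimators cannot use the second kind of information. On the plateau, the ability to learn these shapes is what limits the risk.

We did not assume that $m$ is smooth in the dose. When $n_{XY}=0$ and $t\ge\beta+\gamma$, the rate is unchanged if $m$ is required to be $\beta$-H\"older jointly in $(x,a)$; see the end of Appendix~\ref{app:lower}. In other cases that assumption may lower the risk.

Several questions remain open. Algorithm~\ref{alg} is tuned using the smoothness parameters, and we have not studied adaptation. We have not determined the rate for unknown $p$ outside Theorem~\ref{thm:unknown}. Observational sources, whose dose assignment is unknown, are not covered.

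\appendix
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Proofs}

\subsection{Rate Identities and Moment Bounds}\label{app:prelim}

For $\varepsilon\in(0,1]$, put $J(\varepsilon)=\varepsilon^{-1/\nu}$ and $K(\varepsilon)=\varepsilon^{-1/(2s)}$. The definitions give the following equivalences, which also hold with every inequality reversed:
\begin{equation}\label{eq:equiv}
\begin{aligned}
\varepsilon\ge n^{-\rho}&\iff n\varepsilon\ge J(\varepsilon), &
\varepsilon\ge\Rlin&\iff N\varepsilon\ge J(\varepsilon)K(\varepsilon),\\
\varepsilon\ge\Rsc&\iff N\varepsilon\ge K(\varepsilon), &
\varepsilon\ge\Rsp&\iff n_Y^2\ge J(\varepsilon)K(\varepsilon)^{1+4b},\\
\varepsilon\ge\Ral&\iff N\varepsilon^2\ge(N/n_{XY})^{1-2s}.
\end{aligned}
\end{equation}
Write $K^*=K(R)$. From \eqref{eq:R},
\begin{equation}\label{eq:basic}
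J/n_Y\le R,\qquad 1/n_X\le R\le1 .
\end{equation}
If $s\ge1/2$, then $K^*\le1/R\le n_X$. Hence $JK^*\le NR$, that is, $R\ge\Rlin$. Step~3 is therefore reached only if
\begin{equation}\label{eq:step3}
s<1/2,\qquad R\ge\Rsp,\qquad R\ge\Rsc\wedge\Ral .
\end{equation}
In that case \eqref{eq:equiv} shows that $R\ge\Rsc$ implies $K^\circ\ge K^*$, and that $R\ge\Ral$ implies $K^\circ\ge N/n_{XY}$. Thus, in Step~3,
\begin{equation}\label{eq:conseq}
\frac{\sqrt{JK^*}}{n_Y}\le(K^*)^{-2b},\qquad\text{and}\qquad \mathcal L_3=\emptyset\ \text{ or }\ n_{XY}K^\circ\ge N .
\end{equation}

The products of an entry of $e$ and an entry of $\phi_l$ are orthonormal. Since $|Y|\le1$ and $p\pi\ge B^{-2}$, for every matrix $H$,
\begin{equation}\label{eq:P1}
|Z|^2\lesssim J,\qquad \E\{Z^\top H\phi_l(X)\}^2\lesssim\|H\|_F^2 .
\end{equation}
For a matrix $G$ with $\dim\phi_l$ columns, write $|G|_\phi=\sup_x|G\phi_l(x)|$. Orthonormality gives $\|G\|_F\le|G|_\phi$. The projections $\Pi_l$ are uniformly bounded on $L^\infty$, so Taylor's theorem gives $\|(\Pi_l-\Pi_{l-1})f\|_\infty\lesssim K_l^{-b}$ for $f\in\mathcal C^\beta$, and likewise for $\mathcal C^\gamma$. With Bessel's inequality,
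\begin{equation}\label{eq:P2}
\|M_l\|_F\le|M_l|_\phi\lesssim K_l^{-b},\qquad |q_l|\lesssim K_l^{-g}.
\end{equation}
By \eqref{eq:rep}, the remainder $\Delta=\vartheta-\sum_{l\le L}M_lq_l$ satisfies $|\Delta|^2\lesssim K_{L+1}^{-2s}\le R$.

Let $P$ be an orthogonal projection determined by folds 1 and 2, and let $\E'$ denote expectation given those folds. Then
\begin{equation}\label{eq:var}
\begin{aligned}
\E'\bigl|P(\widehat M_l^{(3)}\widehat q_l-M_lq_l)\bigr|^2&\lesssim\frac{K_l^{-2b}}{n_X}+\rank(P)\Bigl(\frac{K_l^{-2g}}{n_Y}+\frac{K_l}N\Bigr),\\
\E'\bigl|P(\widetilde\vartheta-\vartheta)\bigr|^2&\lesssim\rank(P)/n_{XY}.
\end{aligned}
\end{equation}
For the first bound, split the error into $M_l(\widehat q_l-q_l)$ and $(\widehat M_l^{(3)}-M_l)\widehat q_l$. The first part has second moment at most $|M_l|_\phi^2/n_X$. By \eqref{eq:P1}, given $\widehat q_l$, the second part has variance $O(|\widehat q_l|^2/n_Y)$ in every direction. Finally, $\E|\widehat q_l|^2\lesssim K_l^{-2g}+K_l/n_X$. For the second bound, $\widetilde\vartheta$ is unbiased with variance at most $B/n_{XY}$ in every direction.

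\subsection{Accuracy of the Subspaces (Proof of Lemma~\ref{lem:spec})}

We use the following consequence of the sharp matrix concentration theorem of \citet[Section 2.3.2]{bvh}, which builds on \citet{bbh}. Let $T$ be a sum of independent centered $d_1\times d_2$ matrices, each of operator norm at most $U$. Put $S^2=\|\E TT^\top\|\vee\|\E T^\top T\|$ and $V^2=\sup_{\|H\|_F=1}\E\langle H,T\rangle^2$. For a universal $C$ and all $\Lambda\ge1\vee\log(d_1+d_2)$,
\begin{equation}\label{eq:bvh}
\Pr\bigl\{\|T\|>C(S+V\Lambda^{3/2}+U\Lambda^2)\bigr\}\le2(d_1+d_2)e^{-\Lambda}.
\end{equation}
Indeed, their theorem applied to the self-adjoint dilation of $T$ gives a threshold of at most
$2S+C\{(VS)^{1/2}\Lambda^{3/4}+V\Lambda^{1/2}+U^{1/3}S^{2/3}\Lambda^{2/3}+U\Lambda\}$, and Young's inequality gives \eqref{eq:bvh}.

Below we apply \eqref{eq:bvh} a total of $O(K^*)$ times, to matrices of dimension $O(J+K^*)$. Both $J$ and $K^*$ are powers of $1/R$. Taking $\Lambda=C_1\log(2/R)$ with $C_1$ large therefore makes the total failure probability at most $R$. Note that $\Lambda^4R^c=O(1)$ for each fixed $c>0$. In particular $\Lambda^3\lesssim J$ and, by \eqref{eq:basic}, $\Lambda^2\sqrt{J/n_Y}\lesssim1$.

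\paragraph{Step 1. A bound for one fold.}
Fix $l\in\mathcal L_2\cup\mathcal L_3$ and drop this index. Write $n=n_Y$ and $E_f=\widehat M^{(f)}-M$. Let $G$ be independent of fold $f$, and condition on it. For $T=GE_f^\top$, \eqref{eq:P1} gives
\[
S^2\lesssim\frac{\|G\|_F^2+J\|G\|^2}{n},\qquad V^2\lesssim\frac{\|G\|^2}n,\qquad U\lesssim\frac{\sqrt J\,|G|_\phi}n .
\]
Hence, outside the failure event,
\begin{equation}\label{eq:G}
\|GE_f^\top\|\lesssim\frac{\|G\|_F+\sqrt J\,\|G\|}{\sqrt n}+\frac{\Lambda^2\sqrt J\,|G|_\phi}{n}.
\end{equation}
Taking $G=I$ bounds $\|E_1\|$. Taking $G$ to be each coordinate row vector in turn bounds the columns of $E_1$. Since $\phi(x)$ has $O(1)$ nonzero entries, each $O(\sqrt K)$, we obtain
\begin{equation}\label{eq:E1}
\|E_1\|\lesssim\sqrt{\frac{J+K}n},\qquad |E_1|_\phi\lesssim\sqrt{\frac{JK}n}+\frac{\Lambda^2K\sqrt J}n .
\end{equation}

\paragraph{Step 2. A relative error bound.}
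Let $\Sigma=MM^\top$ and $W=(\Sigma+\lambda I)^{-1/2}$, so that $\|W\|\le\lambda^{-1/2}$ and $\|WM\|\le1$. From $\widehat M^{(1)}\widehat M^{(2)\top}-\Sigma=\widehat M^{(1)}E_2^\top+E_1M^\top$,
\[
\|W(\widehat\Sigma-\Sigma)W\|\le\lambda^{-1/2}\bigl(\|W\widehat M^{(1)}E_2^\top\|+\|WME_1^\top\|\bigr).
\]
Both $G=W\widehat M^{(1)}$ and $G=WM$ have $O(J)$ rows. Each satisfies
\[
\|G\|_F\lesssim\sqrt J\,\|G\|,\qquad \|G\|\le1+\lambda^{-1/2}\|E_1\|,\qquad |G|_\phi\lesssim\lambda^{-1/2}(1+|E_1|_\phi).
\]
Insert these bounds and \eqref{eq:E1} into \eqref{eq:G}. Since $J/n\le\eta$ and $\sqrt{JK}/n\le\eta$,
\[
\|W(\widehat\Sigma-\Sigma)W\|\lesssim\sqrt{\frac\eta\lambda}+\frac\eta\lambda\Bigl(1+\frac{\Lambda^2}{\sqrt K}+\Lambda^2\sqrt{\frac Jn}+\Lambda^4\eta\Bigr).
\]
The bracket is $O(1)$. Indeed $K>n_X\ge1/R$, and $\eta\le R+R^{b/s}$ by \eqref{eq:basic} and \eqref{eq:conseq}. Since $\lambda\ge C_*\eta$, a large $C_*$ makes the left side at most $1/4$. This means that
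\[
\tfrac34\Sigma-\tfrac14\lambda I\preceq\widehat\Sigma\preceq\tfrac54\Sigma+\tfrac14\lambda I .
\]

\paragraph{Step 3. Conclusion.}
A unit vector $z$ in the kernel of $\widehat P$ has $z^\top\widehat\Sigma z\le\lambda$, so $|M^\top z|^2\le5\lambda/3$. A unit vector in the range has $z^\top\widehat\Sigma z\ge\lambda$, so $z^\top\Sigma z\ge3\lambda/5$. Summing over an orthonormal basis of the range gives $\rank\widehat P\le5\|M\|_F^2/(3\lambda)$. \qed

\subsection{Risk Bound for Algorithm~\ref{alg} (Proof of Theorem~\ref{thm:upper})}

Truncation cannot increase the error. By \eqref{eq:sieve}, it is enough to bound $|\widehat\vartheta-\vartheta|^2$.

If $R\ge n_{XY}^{-\rho}$, then \eqref{eq:var} bounds its mean by a multiple of $J/n_{XY}\le R$. If $R\ge\Rlin$, apply Minkowski's inequality to \eqref{eq:var} with $P=I$ and sum the geometric series. This gives
\[
\E|\widehat\vartheta-\vartheta|^2\lesssim\frac1{n_X}+\frac J{n_Y}+\frac{JK^*}N+|\Delta|^2\lesssim R .
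\]

Otherwise \eqref{eq:step3} holds. The complement of the event in Lemma~\ref{lem:spec} contributes at most $4R$ to the risk, so condition on folds 1 and 2 within that event. Since $(I-\widehat P_*)\widehat P_l=0$ for $l\in\mathcal L_3$,
\[
\widehat\vartheta-\vartheta=\widehat P_*(\widetilde\vartheta-\vartheta)+(I-\widehat P_*)\Bigl\{\sum_{\mathcal L_1\cup\mathcal L_2}\widehat P_l(\widehat M_l^{(3)}\widehat q_l-M_lq_l)-\sum_{\mathcal L_2\cup\mathcal L_3}(I-\widehat P_l)M_lq_l-\Delta\Bigr\}.
\]
We show that each term has conditional root mean square $O(\sqrt R)$.

\paragraph{Bias.}
By Lemma~\ref{lem:spec} and \eqref{eq:P2}, the second sum has norm at most a multiple of
\[
\sum_{l\le L}K_l^{-g}\sqrt{\lambda_l}\lesssim\sqrt R\sum_{l\le L}\sqrt{a_l}+\sqrt{\frac J{n_Y}}\sum_{l\le L}K_l^{-g}+\frac{J^{1/4}}{\sqrt{n_Y}}\sum_{l\le L}K_l^{1/4-g}.
\]
The first two terms are $O(\sqrt R)$. If $g<1/4$, then \eqref{eq:conseq} bounds the third by a multiple of $(K^*)^{-b-g}=\sqrt R$. If $g\ge1/4$, the third is at most $(L+1)J^{-1/4}\sqrt R\lesssim\sqrt R$, because $L+1\lesssim\log(2/R)$.

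\paragraph{Variance of the products.}
By \eqref{eq:var}, the levels in $\mathcal L_1$ together contribute $O(n_X^{-1/2}+\sqrt{J/n_Y})=O(\sqrt R)$. For the other levels, Lemma~\ref{lem:spec} and $\lambda_l\ge Ra_lK_l^{2g}$ give
\begin{equation}\label{eq:rank}
\rank\widehat P_l\lesssim\frac{K_l^{-2s}}{Ra_l}.
\end{equation}
For $l\in\mathcal L_2$ we have $K_l^{-2g}/n_Y\le K_l/N$. Since $(K^\circ)^{1-2s}=NR^2$, the bound in \eqref{eq:var} is at most a multiple of
\[
\frac{K_l^{-2b}}{n_X}+R\Bigl(\frac{K_l}{K^\circ}\Bigr)^{1-2s-\epsilon}.
\]
The last exponent is positive, so the square roots sum to $O(\sqrt R)$.

\paragraph{Variance from the target trial.}
This term vanishes if $\mathcal L_3=\emptyset$. Otherwise, summing \eqref{eq:rank} over $K_l>K^\circ$ and using $\epsilon<2s$ gives $\rank\widehat P_*\lesssim(K^\circ)^{-2s}/R=NR/K^\circ$. By \eqref{eq:var} and \eqref{eq:conseq}, the variance is $O(R)$. \qed

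\medskip
This proof did not use $n_{XY}\le n_X\wedge n_Y$. It used the external trial only through i.i.d.\ pairs $(X,Z)$ for which \eqref{eq:P1} and \eqref{eq:P2} hold for $l\le L$, with $M_l=\E[Z\phi_l(X)^\top]$. For any such pairs it gives
\begin{equation}\label{eq:general}
\E\|\widehat\theta-\theta\|_2^2\lesssim R+\Bigl|\vartheta-\sum_{l\le L}M_lq_l\Bigr|^2 .
\end{equation}

\subsection{Two Families of Mixtures (Lemma~\ref{lem:mix})}

Perturbing two nuisances by correlated signs follows \citet{robins09}. Comparing many mixtures with a common reference law is also the approach of \citet{liu}.

Fix nonzero smooth functions $\psi$ and $h$, compactly supported in $(0,1)^r$ and $(0,1)^d$, with $|\psi|,|h|\le1$ and $\int\psi=0$. Put $\kappa=\int\psi^2$. Let $K$ be the $r$th power of a positive integer, and let $k\ge32$ be the $d$th power of an odd integer. Divide the covariate space into $K$ equal cubes, called cells, and the dose space into $k$ equal cubes. Let $\psi_c$ and $h_j$ be copies of $\psi$ and $h$ on these cubes, with unchanged height.

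For signs $\sigma_c$ and $\xi_{cj}$, let $Y\in\{-1,1\}$ and
\[
q=1+u\sum_c\sigma_c\psi_c,\qquad m(x,a)=v\sum_{c,j}\xi_{cj}\psi_c(x)h_j(a).
\]
Then
\begin{equation}\label{eq:zeta}
\theta=\kappa uv\sum_j\zeta_jh_j,\qquad \zeta_j=\frac1K\sum_c\sigma_c\xi_{cj},\qquad \|\theta\|_{H^t}^2\lesssim k^{\nu-1}u^2v^2|\zeta|^2 .
\end{equation}
The norm bound follows by scaling for integer $t$, and by interpolation otherwise.

\begin{lemma}\label{lem:mix}
There is a constant $c_0>0$ with the following property. Let $0<u\le c_0K^{-g}$ and $0<v\le c_0K^{-b}$, and put $n_K=n_{XY}+N/K$. Suppose that $\varepsilon\le c_0k^{-\nu}$ and $n_K\varepsilon\le c_0k$.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item If $\varepsilon=u^2v^2$ and $n_Y^2v^4/K\le c_0k$, then $\mathfrak M\gtrsim\varepsilon$.
\item If $\varepsilon=u^2v^2/k$ and $k\le c_0K$, then $\mathfrak M\gtrsim\varepsilon$.
\item If $\varepsilon=u^2v^2$, then every linear estimator has worst-case risk $\gtrsim\varepsilon$.
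\end{enumerate}
\end{lemma}

\begin{proof}
For small $c_0$, the conditions on $q$ and $m$ hold for all choices of signs. Given an estimator, put $\widehat\zeta_j=\langle\widehat\theta,h_j\rangle/(\kappa uv\|h_j\|_2^2)$. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\|\widehat\theta-\theta\|_2^2\gtrsim u^2v^2|\widehat\zeta-\zeta|^2/k .
\end{equation}
By the Varshamov--Gilbert lemma \citep[Lemma 2.9]{tsybakov}, there is a set $\Omega\subset\{-1,1\}^k$ of size at least $2^{k/8}$ with pairwise Hamming distances at least $k/8$. We use Fano's inequality in the following form. Let $\omega$ be uniform on $\Omega$, and let the data have law $\mathbb P_\omega$. If some law $\mathbb P_*$ satisfies
\begin{equation}\label{eq:fano}
\max_{\omega\in\Omega}\KL(\mathbb P_\omega,\mathbb P_*)\le(k\log2)/32,
\end{equation}
then every estimator of $\omega$ errs with probability at least $1/2$.

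\paragraph{Part 1: Information in the covariates.}
Suppose a uniform sign $\sigma$ is observed through $n$ conditionally independent variables. Suppose these have densities $1+\sigma z_i$ with respect to fixed probability measures, where $|z_i|\le z\le1$. Writing $f_\pm$ for the two joint densities,
\begin{equation}\label{eq:sign}
\E\bigl[\E(\sigma\mid\text{data})^2\bigr]=\frac12\int\frac{(f_+-f_-)^2}{f_++f_-}\le\int\bigl(\sqrt{f_+}-\sqrt{f_-}\bigr)^2\le2nz^2 .
\end{equation}
The last step is subadditivity of the squared Hellinger distance.

In every prior below, the $\sigma_c$ are independent uniform signs given $\omega$. Let $\mathcal D$ consist of all covariates and doses. Its law does not depend on $\omega$. Its likelihood is proportional to $\prod_c(1+\delta_c\sigma_c)$, where $\delta_c=\E[\sigma_c\mid\mathcal D]$ is a function of the target covariates in cell $c$.

Let $T_c$ count the covariates drawn from $q$ in cell $c$, and let $O_c$ count the participants of either trial in that cell. The cell labels are independent of the signs, since $\int\psi_c=0$. Applying \eqref{eq:sign} given all cell labels,
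\begin{equation}\label{eq:info}
\sum_c\E[\delta_c^2O_c]\le2u^2\sum_c\E[T_cO_c]\le2u^2\Bigl(n_{XY}+\frac{4N}K\Bigr)\le8u^2n_K .
\end{equation}
Here each target trial participant is paired once with itself, and each of at most $4N$ other pairs shares a cell with probability $1/K$. Similarly, $\sum_c\E[O_c(O_c-1)]\le4Bn_Y^2/K$.

\paragraph{Part 2: Proof of (a).}
Set $\xi_{cj}=\sigma_c\omega_j$. Then $\zeta=\omega$, and \eqref{eq:zeta} shows that $\|\theta\|_{H^t}\le B$. Let $\mathbb P_\omega$ be the mixture over $\sigma$. Under $\mathbb P_*$, give $\mathcal D$ the same law and let the outcomes be independent uniform signs.

Given $\mathcal D$, the cells are independent under both laws. For a participant $i$ in cell $c$, put $z_i=v\psi_c(X_i)\sum_j\omega_jh_j(A_i)$. The likelihood ratio for the outcomes in this cell is
\[
\sum_{|F|\text{ even}}\prod_{i\in F}z_iY_i+\delta_c\sum_{|F|\text{ odd}}\prod_{i\in F}z_iY_i ,
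\]
where $F$ ranges over sets of participants in the cell. Let $\mathsf e_\ell$ be the $\ell$th elementary symmetric polynomial in the $z_i^2$. We have $\mathsf e_{\ell+1}\le\mathsf e_1\mathsf e_\ell$ and $\mathsf e_{2\ell}\le\mathsf e_2^\ell/\ell!$. The second moment of the likelihood ratio under $\mathbb P_*$ is therefore
\[
\sum_{\ell\text{ even}}\mathsf e_\ell+\delta_c^2\sum_{\ell\text{ odd}}\mathsf e_\ell\le(1+\delta_c^2\mathsf e_1)\exp(\mathsf e_2).
\]
The divergence is at most the logarithm of this moment, and hence at most $v^2\delta_c^2O_c+v^4O_c(O_c-1)/2$. Summing over cells and using Part~1,
\[
\KL(\mathbb P_\omega,\mathbb P_*)\lesssim u^2v^2n_K+n_Y^2v^4/K\le2c_0k .
\]
So \eqref{eq:fano} holds for small $c_0$. Decode $\omega$ as the point of $\Omega$ nearest to $\widehat\zeta$. An error forces $|\widehat\zeta-\omega|^2\ge k/8$, and \eqref{eq:bessel} proves (a).

\paragraph{Part 3: Proof of (b).}
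Now let all $\xi_{cj}$ be independent uniform signs, and set
\[
\sigma_c=f_\omega(\xi_c):=\operatorname{sign}\Bigl(\sum_j\omega_j\xi_{cj}\Bigr).
\]
There are no ties because $k$ is odd, and the $\sigma_c$ are independent and uniform. Let $\mathbb P_\omega$ be the mixture over $\xi$. Under $\mathbb P_*$, draw the uniform signs $\sigma$ independently of $\xi$.

Given $\mathcal D$, the vectors $\xi_c$ are independent under both laws. They are uniform under $\mathbb P_*$, and have density $1+\delta_cf_\omega$ with respect to the uniform law under $\mathbb P_\omega$. The likelihood ratio for the outcomes in cell $c$ is therefore $1+\delta_c\,\E_*[f_\omega(\xi_c)\mid\text{data}]$.

We bound its variance by the tensorization argument of \citet{wits}. Put $\bar\xi_{cj}=\E_*[\xi_{cj}\mid\text{data}]$. Let $O_{cj}$ count the participants in cell $c$ whose dose lies in cube $j$. Under $\mathbb P_*$ and given $\mathcal D$, the pairs formed by $\xi_{cj}$ and these participants' outcomes are independent across $j$. So the $\bar\xi_{cj}$ are independent, centered and bounded by one. By \eqref{eq:sign}, their second moments are at most $2v^2O_{cj}$.

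Expand $f_\omega(\xi)=\sum_{F\ne\emptyset}\alpha_F\prod_{j\in F}\xi_j$, where $\sum_F\alpha_F^2=1$. Its conditional mean given the data is $\sum_F\alpha_F\prod_{j\in F}\bar\xi_{cj}$. Given $\mathcal D$, this has second moment
\[
\sum_{F\ne\emptyset}\alpha_F^2\prod_{j\in F}\E_*[\bar\xi_{cj}^2\mid\mathcal D]\le2v^2\sum_{F\ne\emptyset}\alpha_F^2\,O_{c,\min F}.
\]
Given the covariates, $\delta_c$ is fixed and each $O_{cj}$ has mean at most $BO_c/k$. Bounding each cell's divergence by its $\chi^2$ divergence and using \eqref{eq:info},
\[
\KL(\mathbb P_\omega,\mathbb P_*)\le\frac{2Bv^2}k\sum_c\E[\delta_c^2O_c]\le16Bn_K\varepsilon .
\]
So \eqref{eq:fano} holds for small $c_0$.

It remains to relate $\omega$ to the CDRF. By symmetry, $\E[\zeta\mid\omega]=\tau\omega$, where $\tau=k^{-1}\E|\sum_j\xi_{1j}|$. Second and fourth moments give $1/3\le k\tau^2\le1$. The points $\tau\omega$, $\omega\in\Omega$, are therefore at least $6^{-1/2}>2/5$ apart. Also $\E|\zeta-\tau\omega|^2\le k/K\le c_0$. For small $c_0$, the event $|\zeta-\tau\omega|\le1/10$ thus has probability at least $3/4$. On this event $|\zeta|\le2$, so \eqref{eq:zeta} shows that the law belongs to the model.

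Decode $\omega$ from the point $\tau\omega$ nearest to $\widehat\zeta$. With probability at least $1/4$, the decoder errs and the event above holds. Then $|\widehat\zeta-\zeta|\ge1/10$, and \eqref{eq:bessel} proves (b).

\paragraph{Part 4: Proof of (c).}
Use the prior of Part~2, with $\omega$ uniform on all of $\{-1,1\}^k$. Condition on $\mathcal D$ and on any auxiliary randomness. Each $\widehat\zeta_j$ is then affine in the outcomes, and $\omega$ is uniform and independent of $\sigma$. The covariance matrix of the outcomes is at least $(1-v^2)I\succeq I/2$. For a participant $i$ in cell $c$, the covariance of $\omega_j$ and $Y_i$ is $v\delta_c\psi_c(X_i)h_j(A_i)$. The formula for the best linear predictor gives
\[
\E\bigl[|\widehat\zeta-\omega|^2\mid\mathcal D\bigr]\ge k-2v^2\sum_c\delta_c^2O_c .
\]
By \eqref{eq:info}, the mean of the right side is at least $k-16n_K\varepsilon\ge k/2$. Now apply \eqref{eq:bessel}.
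\end{proof}

\subsection{Minimax Lower Bounds (Proofs of Theorems~\ref{thm:lower} and~\ref{thm:linear})}\label{app:lower}

Below, $c>0$ is a small constant, chosen after all other constants. Outcomes take values in $\{-1,1\}$.

\paragraph{Step 1. The first two terms.}
Take $q\equiv1$ and $m(x,a)=ck^{-\nu/2}\sum_j\omega_jh_j(a)$, with $\omega\in\Omega$ and $k\asymp n_Y^{1-\rho}$. The divergence from the law with $m\equiv0$ is at most $2n_Yc^2k^{-\nu}\lesssim c^2k$. Fano's inequality gives $\mathfrak M\gtrsim k^{-\nu}\asymp n_Y^{-\rho}$. The same argument gives the lower bound $n_{XY}^{-\rho}$ for the target trial alone.

Next take $m(x,a)=c\psi(x)$ and $q=1\pm cn_X^{-1/2}\psi$. The two CDRFs are the constants $\pm\kappa c^2n_X^{-1/2}$. The squared Hellinger distance between the two laws of the data is at most $4c^2$. Le Cam's two-point method gives $\mathfrak M\gtrsim n_X^{-1}$.

Since $\Rsc\le\Rlin$, the remaining term in \eqref{eq:R} equals $\varepsilon_1\vee\varepsilon_2$, where
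\[
\varepsilon_1=n_{XY}^{-\rho}\wedge\Rlin\wedge\Rsp,\qquad \varepsilon_2=n_{XY}^{-\rho}\wedge\Rsc\wedge\Ral .
\]

\paragraph{Step 2. The term $\varepsilon_1$.}
Choose $k\asymp J(\varepsilon_1)$, $K\asymp K(\varepsilon_1)$, $u=cK^{-g}$ and $v=cK^{-b}$. Then $u^2v^2\asymp c^4\varepsilon_1$ and $\varepsilon_1\asymp k^{-\nu}$. By \eqref{eq:equiv}, $n_K\varepsilon_1\lesssim k$ and $n_Y^2K^{-1-4b}\lesssim k$. For small $c$, Lemma~\ref{lem:mix}(a) gives $\mathfrak M\gtrsim\varepsilon_1$.

\paragraph{Step 3. The term $\varepsilon_2$.}
By Step~1 we may assume $\varepsilon_2\ge1/n_X$. Put
\[
\bar K=K(\varepsilon_2)\wedge\frac N{n_{XY}},\qquad \bar k=J(\varepsilon_2)\wedge\frac{\bar K^{-2s}}{\varepsilon_2}.
\]
Both are at least one. We claim that $\bar k\le\bar K$ and $(n_{XY}+N/\bar K)\varepsilon_2\le2\bar k$.

If $\bar K=K(\varepsilon_2)$, then $\bar k=1$. Also $n_{XY}\le N/\bar K\le1/\varepsilon_2$, because $\varepsilon_2\le\Rsc$.

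If $\bar K=N/n_{XY}$, then $\bar k\le1/\varepsilon_2\le n_X\le\bar K$. The inequalities $\varepsilon_2\le n_{XY}^{-\rho}$ and $\varepsilon_2\le\Ral$ give $n_{XY}\varepsilon_2\le J(\varepsilon_2)$ and $n_{XY}\varepsilon_2^2\le\bar K^{-2s}$. Together these say that $n_{XY}\varepsilon_2\le\bar k$, which proves the claim.

We can therefore choose $k\asymp\bar k$ and $K\asymp\bar K$ with $k\le c_0K$. Then $\varepsilon_2\lesssim k^{-\nu}$, $n_K\varepsilon_2\lesssim k$ and $k\varepsilon_2\lesssim K^{-2s}$. Take $u=c_0K^{-g}$, and define $v$ by $u^2v^2/k=c\,\varepsilon_2$. For small $c$, all conditions of Lemma~\ref{lem:mix}(b) hold. Hence $\mathfrak M\gtrsim\varepsilon_2$, and Theorem~\ref{thm:lower} follows.

\paragraph{Step 4. Linear estimators.}
Repeat Step~2 with $n_{XY}^{-\rho}\wedge\Rlin$ in place of $\varepsilon_1$, using Lemma~\ref{lem:mix}(c). With Step~1, this gives the lower bound in Theorem~\ref{thm:linear}. For the upper bound, run Steps~1 and~2 of Algorithm~\ref{alg} with $R$ replaced by the rate in Theorem~\ref{thm:linear}, and do not truncate. One of the two linear cases applies, and its analysis in the proof of Theorem~\ref{thm:upper} is unchanged. \qed

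\medskip
Finally, we verify the remark in the Discussion. Suppose $n_{XY}=0$ and $t\ge\beta+\gamma$. Then $k^{1/d}\lesssim K^{1/r}$ in Step~2, and $k\asymp1$ in Step~3. In Step~1 the dose bumps have height $ck^{-t/d}\le ck^{-\beta/d}$. For small $c$, all regressions used above are therefore $\beta$-H\"older jointly in $(x,a)$.

\subsection{Unknown External Covariate Density (Proof of Theorem~\ref{thm:unknown})}

The lower bounds follow from Theorem~\ref{thm:lower} with $p\equiv1$. For the upper bounds we may assume that $n_Y$ exceeds a constant. Reducing $n_Y$ by a constant factor changes $R$ by at most a constant factor. Since the output is bounded, events of probability $O(1/n_Y)$ are negligible. In each case we construct pairs $(X,Z)$ to which \eqref{eq:general} applies.

\paragraph{Part (a).}
Estimate $p$ from half of the external trial, by projection onto piecewise polynomials of degree less than $\lceil\gamma'\rceil$ on about $(n_Y/\log n_Y)^{r/(2\gamma'+r)}$ cubes. Truncate the estimate $\widehat p$ to $[1/B,B]$. By Taylor's theorem, Bernstein's inequality and a union bound, with probability at least $1-1/n_Y$,
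\[
\|\widehat p-p\|_\infty\lesssim(\log n_Y/n_Y)^{\gamma'/(2\gamma'+r)}\lesssim n_Y^{-\rho/2}\le\sqrt R .
\]
Condition on such a $\widehat p$, and use it in place of $p$ on the other half. Then \eqref{eq:P1} holds, and $M_l$ is given by \eqref{eq:rep} with $\widetilde m=mp/\widehat p$ in place of $m$. We have $\|\widetilde m-m\|_\infty\lesssim\sqrt R\le K_l^{-b}$ for $l\le L$, so \eqref{eq:P2} holds. The sum $\sum_{l\le L}M_lq_l$ changes by $\iint e\,(\widetilde m-m)\,\Pi_Lq$, which has norm $O(\sqrt R)$. Now apply \eqref{eq:general}.

\paragraph{Part (b).}
Here $\Pi_l$ projects onto piecewise constants. Choose a dyadic partition into $K'=K_{l'}\asymp n_Y/\log n_Y$ cells, with a small implied constant. Draw $\lfloor n_Y/(4B)\rfloor$ independent uniform points $X_i^*$. Attach to each the next unused external observation $(X,A,Y)$ in its cell, and put $Z_i^*=Ye(A)/\pi(A\mid X)$. If a cell runs out of observations, return the zero function.

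In each cell the expected supply is at least $n_Y/(BK')$, and the expected demand is at most a quarter of this. By Chernoff's bound, no cell runs out with probability at least $1-1/n_Y$. On that event the pairs $(X_i^*,Z_i^*)$ coincide with those built from an infinite external sample, which are i.i.d.

These i.i.d.\ pairs satisfy \eqref{eq:P1}. Their matrices $M_l$ are given by \eqref{eq:rep} with $m$ replaced by
\[
\widetilde m(x,a)=\frac{\int_cm(x',a)\,p(x')\,dx'}{\int_cp},\qquad x\text{ in cell }c .
\]
Since $\|\widetilde m-m\|_\infty\lesssim(K')^{-b}$, the bound \eqref{eq:P2} holds for $l\le l'$. For $l>l'$ we have $M_l=0$. Hence $\sum_{l\le L}M_lq_l$ is within $O(\sqrt R)$ of the coefficient vector of $\widetilde\theta=\int\widetilde m\,q\,dx$. Fixing a point $x_c$ in each cell,
\[
\widetilde\theta(a)-\theta(a)=\sum_c\int_c\Bigl(\frac{\int_cq}{\int_cp}\,p(x)-q(x)\Bigr)\{m(x,a)-m(x_c,a)\}\,dx .
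\]
The first factor is $O((K')^{-g})$, because $p,q\in\mathcal C^\gamma$ and $p\ge1/B$. The second is $O((K')^{-b})$. By \eqref{eq:general}, the risk is $O(R+(K')^{-2s})$. If $2s>\rho$, the second term is $O(n_Y^{-\rho})$. \qed

\subsection{Thresholds (Proofs of Corollaries~\ref{cor:gain} and~\ref{cor:oracle})}

Let $n_X=n_{XY}\to\infty$, so that $n_X^{-1}=o(n_{XY}^{-\rho})$. Each of $n_Y^{-\rho}$, $\Rlin$, $\Rsp$, $\Rsc$ and $\Ral$ equals $n_{XY}^{-\rho}$ times a negative power of $n_Y/n_{XY}^{\,y'}$. The respective values of $y'$ are
\[
1,\qquad \frac\rho{2s},\qquad \frac{1-\rho}2+\frac{\rho(1+4b)}{4s},\qquad \frac\rho{2s}-(1-\rho),\qquad \frac{2\rho-1}{2s}.
\]
If $s\le1/2$, the fifth value is at most the fourth. If $s>1/2$, the second is less than one, and the last three do not matter. Substituting into \eqref{eq:R} and Theorem~\ref{thm:linear} proves Corollary~\ref{cor:gain}.

Now let $n_X=n_Y=n$ and $n_{XY}=0$. Comparing exponents shows that $\Rlin\le n^{-\rho}$ if and only if $2s\ge\rho$. Likewise, $\Rsc\le n^{-\rho}$ if and only if $s\ge\rho/(4-2\rho)$, and $\Rsp\le n^{-\rho}$ if and only if $4g+2s/\nu\ge1$. This proves Corollary~\ref{cor:oracle}. \qed

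\end{document}
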